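\documentclass[letterpaper, 10 pt]{ieeeconf}

\usepackage{amsfonts,amsmath,amssymb,cite}
\DeclareMathOperator{\diag}{diag}
\def\rbb{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf Moving Average Tracking of Closed Linear Quantum Plants by Direct Coupling Observers: An Exact Criterion and the Optimal Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which outputs of a closed linear quantum plant can be tracked by a moving average of the output of a directly coupled linear quantum observer. With a bounded averaging time, the free evolution of the output can be followed to any accuracy, uniformly in time, if and only if its two-time commutator is bounded. The disturbance of the output can then be made arbitrarily small as well. If the commutator has supremum norm $2\kappa$, the least output gain which keeps both error and disturbance below $\epsilon$ is $\kappa/\epsilon$, up to an additive term bounded independently of $\epsilon$. Zero error is possible if and only if $\kappa=0$. The observer Hamiltonian is indefinite in general. For scalar outputs it can be taken positive definite, with the same gain to leading order.
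\end{abstract}

\section{Introduction}

A coherent quantum observer is a quantum system whose variables reproduce selected variables of a quantum plant through an interaction which involves no measurement. For linear quantum systems \cite{JNP}, the interaction may be carried by a field \cite{MJ,VP13} or by a coupling Hamiltonian. We consider the second arrangement, known as direct coupling, in which the plant and the observer together form a closed system.

Direct coupling observers were introduced by Petersen \cite{P14} for plants with zero Hamiltonian. Petersen and Huntington \cite{PH} allowed a nonzero Hamiltonian and reduced the observer order. In both papers, the estimated variables are constant, commute with each other, and are recovered by a long term average. Vladimirov and Petersen \cite{VP18} treat general oscillators by minimizing a discounted mean square error with a penalty on the coupling. They obtain back-action bounds and optimality conditions for that criterion, which does not control the error uniformly in time.

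Our starting point is the paper \cite{P17}, where Petersen considers a scalar sinusoidal output of a particular two mode plant. Its main theorem states that a moving average of the observer output follows this signal uniformly in time, with an error which tends to zero as the averaging time shrinks and the coupling grows. The plant output is not disturbed. The reason is that its values at different times commute, so that it is a quantum nondemolition variable \cite{CTDSZ}; see also \cite{TC} and, for recent work on linear systems, \cite{DLZ}. This property is restrictive. For example, it fails for the position of an ordinary harmonic oscillator.

In this paper, we solve the tracking problem of \cite{P17} for an arbitrary closed linear plant with a vector output. The answer depends on the number $\kappa$, defined as half the supremum norm of the two-time commutator of the free output.
\begin{itemize}
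\item If $\kappa=0$, as in \cite{P17}, the error can be made exactly zero with a finite coupling and a fixed averaging time. This is impossible for $\kappa>0$.
\item If $0<\kappa<\infty$, the error and the disturbance can both be kept below any $\epsilon>0$, uniformly in time. The least output gain needed for this is $\kappa/\epsilon+O(1)$.
\item If $\kappa=\infty$, the error has a positive lower bound over all linear observers whose averaging time is below a given limit.
\end{itemize}
Our general construction uses an indefinite observer Hamiltonian. A second construction gives a positive definite one, as in \cite{P17}, whenever the commutator is bounded and has zero mean. The mean is automatically zero for a scalar output.

Several ingredients are borrowed. The coupling is defined through Luenberger's equation \cite{Lue}, and weakly coupled quantum observers with autonomous error dynamics also appear in \cite{VP18}. Exact cancellation of a transient by a finite memory is known for classical observers \cite{MT,EK}. Our indefinite observer has the paired form used by Tsang and Caves \cite{TC}. The lower bound on the gain uses the kind of commutator argument which underlies imprecision and back-action relations for linear detectors \cite{Clerk}. The contributions here are the boundedness criterion, the matching bounds on the gain, and the positive definite construction.

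\section{Quantum Systems}

The plant, the observer and their interconnection are closed linear quantum systems with finitely many modes, labelled by $s=p,o,a$. Each has a vector $x_s$ of self-adjoint operators and a Hamiltonian $\frac12x_s^\top R_sx_s$, with $R_s$ real and symmetric. In isolation, it obeys
\begin{equation}\label{sys}
\dot x_s=A_sx_s,\quad A_s=2\Theta_sR_s,\quad [x_s,x_s^\top]=2i\Theta_s;
\end{equation}
see \cite{JNP}. Up to a reordering of the variables,
\[
\Theta_s=\diag(J,\ldots,J),\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},
\]
so that $\Theta_s^\top=\Theta_s^{-1}=-\Theta_s$. Since $A_s\Theta_s+\Theta_sA_s^\top=0$, we have
\begin{equation}\label{symp}
e^{A_st}\Theta_s=\Theta_se^{-A_s^\top t},
\end{equation}
and the commutation relations hold at all times. Throughout, $\|\cdot\|$ applied to a matrix is the spectral norm.

All functions of time below are exponential polynomials, that is, finite linear combinations of terms $t^je^{\lambda t}$. We use two standard facts about them.

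(F1) An exponential polynomial is bounded on a right half line if and only if each of its terms has $\operatorname{Re}\lambda<0$, or has $\operatorname{Re}\lambda=0$ and $j=0$.

(F2) An exponential polynomial which is bounded on $\rbb$ contains only terms $e^{i\omega t}$ with $\omega$ real. It is therefore almost periodic, and its norm has the same supremum on every half line as on $\rbb$.

\medskip\noindent{\bf Quantum Plant}

The plant has $n$ variables and an arbitrary Hamiltonian matrix $R_p$. Its output is $z_p=C_px_p$, where $C_p\in\rbb^{m\times n}$ has rank $m\ge1$. The signal to be tracked is the free output
\[
z_f(t)=C_pe^{A_pt}x_p(0),
\]
which the plant would produce if no observer were present. By (\ref{symp}),
\[
[z_f(t),z_f(t')^\top]=2iK(t-t'),\quad K(t)=C_pe^{A_pt}\Theta_pC_p^\top,
\]
and $K(-t)=-K(t)^\top$. We define
\begin{equation}\label{kappa}
\kappa=\sup_{t\in\rbb}\|K(t)\|\in[0,\infty].
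\end{equation}
If $e^{A_pt}$ is bounded, for instance if $R_p>0$, then $\kappa<\infty$ for every output. When $\kappa<\infty$, the mean of $K$ is its constant term. The mean vanishes if $m=1$, since $K$ is then odd. It also vanishes if $R_p$ is nonsingular.

We next discard the variables which do not affect the output. Let the rows of $L\in\rbb^{d\times n}$ be a basis for the span of the rows of all the matrices $C_pA_p^j$, $j\ge0$. Define $\xi=Lx_p$, and define $A$, $C$, $\Theta$ by
\[
LA_p=AL,\qquad C_p=CL,\qquad \Theta=L\Theta_pL^\top.
\]
The matrix $\Theta$ is skew-symmetric and may be singular. Also, $A\Theta+\Theta A^\top=0$ and $K(t)=Ce^{At}\Theta C^\top$. The identity
\[
C_pA_p^je^{A_pt}\Theta_p(C_pA_p^l)^\top=(-1)^lK^{(j+l)}(t)
\]
shows that each entry of $e^{At}\Theta=Le^{A_pt}\Theta_pL^\top$ is a linear combination of entries of $K$ and its derivatives. In particular, $\kappa=0$ implies $\Theta=0$.

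Suppose that $\kappa<\infty$. By (F2), the derivatives of $K$ are bounded, and so $e^{At}\Theta$ is bounded on $\rbb$. The range of $\Theta$ is invariant under $A$, and $e^{At}$ is a bounded group on it. Hence $A$ is skew-symmetric on this range for some inner product. Extend the inner product to $\rbb^d$, and change the basis in $L$ so that it becomes Euclidean. Let $S$ agree with $A$ on the range of $\Theta$ and vanish on its orthogonal complement. Then $e^{At}\Theta=e^{St}\Theta$. The mean of this function is $(I-S^+S)\Theta$, where $S^+$ is the Moore--Penrose inverse, and it vanishes if the mean of $K$ does. This gives the following lemma.

\begin{lemma}\label{Lplant}
If $\kappa<\infty$, then $L$ can be chosen so that $e^{At}\Theta=e^{St}\Theta$ for all $t$, with $S$ skew-symmetric. If in addition $K$ has zero mean, then $S^+A\Theta=\Theta$. If $\kappa=0$, then $\Theta=0$.
\end{lemma}

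The matrix $e^{At}$ itself, and the signal $z_f$, may still be unbounded.

\medskip\noindent{\bf Quantum Observer}

An observer with $N$ modes is specified by a symmetric matrix $R_o\in\rbb^{2N\times2N}$, a coupling matrix $R_c\in\rbb^{n\times2N}$, an output matrix $C_o\in\rbb^{m\times2N}$ and an averaging time $T>0$. The interconnection is the system (\ref{sys}) with $\Theta_a=\diag(\Theta_p,\Theta_o)$ and
\[
x_a=\begin{bmatrix}x_p\\x_o\end{bmatrix},\qquad
R_a=\begin{bmatrix}R_p&R_c\\R_c^\top&R_o\end{bmatrix}.
\]
The designer cannot alter $R_p$. From now on, $x_p(t)$ and $x_o(t)$ refer to the coupled system. As in \cite{P17}, the estimate is
\[
\hat z(t)=\frac1T\int_{t-T}^tz_o(\tau)\,d\tau,\qquad z_o=C_ox_o.
\]

For a vector of operators $y=\Xi x_a(0)$ with a real coefficient matrix $\Xi$, we write $\|y\|=\|\Xi\|$. In any state with finite second moments,
\[
\langle y^\top y\rangle\le\|y\|^2\langle x_a(0)^\top x_a(0)\rangle .
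\]
For scalar $y$, the number $\|y\|$ is its root mean square value in the vacuum state. We define the \emph{error}, the \emph{disturbance} and the \emph{output gain} by
\begin{gather*}
\eta=\sup_{t\ge T}\|\hat z(t)-z_f(t)\|,\\
\delta=\sup_{t\ge0}\|z_p(t)-z_f(t)\|,\qquad \gamma=\|C_o\|.
\end{gather*}
In this notation, \cite{P17} achieves $\delta=0$ and arbitrarily small $\eta$ for its plant. Note that $\gamma$ differs from the observer gain of \cite{P17}, which measures the coupling.

Let $\Gamma(\epsilon)$ be the infimum of $\gamma$ over all observers with $\eta\le\epsilon$ and $\delta\le\epsilon$. Let $\Gamma_+(\epsilon)$ be the same infimum under the constraint $R_o>0$. No bounds are placed on $N$, $T$, $\|R_o\|$ or $\|R_c\|$ in these definitions.

The moving average of a solution of $\dot y=Fy$ is $\phi(F)y(t)$, where
\[
\phi(s)=\frac1T\int_0^Te^{-s\tau}d\tau=\frac{1-e^{-sT}}{sT}.
\]
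The zeros of $\phi$ are the nonzero integer multiples of $i\Omega_T$, where $\Omega_T=2\pi/T$. We call $T$ \emph{admissible} if none of them is an eigenvalue of $A_p$. All sufficiently small $T$ are admissible, and only a discrete set of values is excluded.

\section{Limits on Direct Coupling Observers}

This section applies to every observer. Write $\Phi_{po}(t)$ and $\Phi_{op}(t)$ for the upper right and lower left blocks of $e^{A_at}$. By (\ref{symp}),
\begin{equation}\label{recip}
\Phi_{op}(t)\Theta_p=\Theta_o\Phi_{po}(-t)^\top.
\end{equation}
The coefficient matrix of $\hat z(t)-z_f(t)$ is
\[
E(t)=\hat Ce^{A_at}-[\,C_pe^{A_pt}\ \ 0\,],\quad \hat C=[\,0\ \ C_o\,]\phi(A_a).
\]
We use this formula to define $E(t)$ for all real $t$.

We first show that a finite error forces certain plant variables to be undisturbed. Let $\chi$ be the minimal polynomial of $A_p$. Form the monic polynomial $\psi$ from $\chi$ by deleting the roots with positive real part and making the roots on the imaginary axis simple. Put $U=C_p\psi(A_p)$. This matrix depends only on the plant.

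Suppose that $\eta<\infty$. By (F1), $Q(d/dt)E=0$ for a real polynomial $Q$ whose roots lie in the closed left half plane, those on the imaginary axis being simple. The greatest common divisor of $Q$ and $\chi$ divides $\psi$. Hence some multiple $Q_1$ of $Q$ is congruent to $\psi$ modulo $\chi$. The equation $Q_1(d/dt)E=0$ reads
\[
\hat CQ_1(A_a)e^{A_at}=[\,Ue^{A_pt}\ \ 0\,].
\]
Setting $t=0$ gives $\hat CQ_1(A_a)=[\,U\ \ 0\,]$. Therefore $U\Phi_{po}(t)=0$ for all real $t$, and (\ref{recip}) gives $\Phi_{op}(t)\Theta_pU^\top=0$. Consequently,
\[
E(t)\begin{bmatrix}\Theta_pU^\top\\0\end{bmatrix}=-K_1(t),\quad K_1(t)=C_pe^{A_pt}\Theta_pU^\top.
\]

By (\ref{symp}), $K_1=\psi(-d/dt)K$. If $K_1$ vanishes identically, then $\psi(d/dt)$ annihilates the function $t\mapsto K(-t)$. That function is then bounded for $t\ge0$ by (F1), and $K(-t)=-K(t)^\top$ gives $\kappa<\infty$. Thus $\kappa=\infty$ implies that $U\ne0$ and that $K_1$ is a nonzero analytic function. We have proved the following.

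\begin{lemma}\label{Lfloor}
If $\kappa=\infty$ and $T_0>0$, then every observer with $T\le T_0$ satisfies
\[
\eta\ge\|U\|^{-1}\sup_{t\ge T_0}\|K_1(t)\|>0.
\]
\end{lemma}

Next suppose that $\kappa$, $\eta$ and $\delta$ are finite. Consider
\[
k(t)=C_o\Phi_{op}(t)\Theta_pC_p^\top=C_o\Theta_o\bigl(C_p\Phi_{po}(-t)\bigr)^\top,
\]
and let $\hat k$ be its moving average. The matrix $C_p\Phi_{po}(t)$ is the coefficient of $x_o(0)$ in $z_p(t)-z_f(t)$. Hence $\|\hat k(t)\|\le\gamma\delta$ for $t\le0$. On the other hand,
\[
\hat k(t)-K(t)=E(t)\begin{bmatrix}\Theta_pC_p^\top\\0\end{bmatrix}
\]
has norm at most $\|C_p\|\eta$ for $t\ge T$. Since $K$ is bounded, both $\hat k$ and $\hat k-K$ are bounded on $\rbb$. By (F2), the two estimates hold for all real $t$, and they can be added.

Finally, suppose only that $\eta=0$. Then $\kappa<\infty$ by Lemma~\ref{Lfloor}. By analyticity, $E$ vanishes on $\rbb$, and so $\hat C=[\,C_p\ \ 0\,]$. This gives $z_p=\hat z=z_f$, and it shows that $C_o$ has rank $m$. We obtain the following lemma.

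\begin{lemma}\label{Lgain}
If $\kappa$, $\eta$ and $\delta$ are finite, then
\begin{equation}\label{trade}
\kappa\le\gamma\delta+\|C_p\|\eta.
\end{equation}
For any plant, $\eta=0$ implies $\delta=0$, $\kappa=0$ and $2N\ge m$.
\end{lemma}

\section{Constructing the Direct Coupling Observers}

In the constructions below, $\kappa<\infty$, $L$ is chosen as in Lemma~\ref{Lplant}, and $T$ is admissible. Put
\[
W=C\phi(A)^{-1},\qquad \kappa_T=\sup_{t\in\rbb}\|We^{At}\Theta C^\top\|.
\]
The factor $\phi(A)^{-1}$ compensates for the lag of the moving average. As $T\to0$, we have $W\to C$. Since $e^{At}\Theta$ is bounded, it follows that $\kappa_T\to\kappa$.

Given $R_o$, a number $g>0$, and matrices $X\in\rbb^{2N\times d}$ and $H\in\rbb^{m\times2N}$ with $HX=W$, we set
\begin{equation}\label{design}
\begin{gathered}
G=XA-A_oX,\qquad B=\Theta G^\top\Theta_o,\\
R_c=\tfrac g2L^\top G^\top\Theta_o,\qquad C_o=g^{-1}H.
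\end{gathered}
\end{equation}
Then $2L\Theta_pR_c=gB$ and $2\Theta_oR_c^\top=gGL$, so that
\begin{equation}\label{coupled}
\dot\xi=A\xi+gBx_o,\qquad \dot x_o=A_ox_o+gG\xi.
\end{equation}

\medskip\noindent{\bf Exact Tracking}

Let $\kappa=0$, so that $B=0$ and $z_p=z_f$. Take $N=\lceil m/2\rceil$, $R_o=(\pi/T)I$, $H=[\,I_m\ \ 0\,]$, and any $X$ with $HX=W$. Then $A_o=\Omega_T\Theta_o$ and $\phi(A_o)=0$. By (\ref{coupled}), $e=x_o-gX\xi$ satisfies $\dot e=A_oe$. Averaging $z_o=W\xi+g^{-1}He$ gives $\hat z=W\phi(A)\xi=z_f$. This proves the following.

\begin{lemma}\label{Lexact}
If $\kappa=0$, then for every admissible $T$ there is an observer with $\lceil m/2\rceil$ modes, $R_o>0$ and $\eta=\delta=0$.
\end{lemma}

\medskip\noindent{\bf Tracking with a Bounded Commutator}

When $\kappa>0$, weak coupling alone is not sufficient. It typically shifts the plant frequencies by $O(g^2)$, and any such shift eventually produces an error of order one. We therefore arrange that the variables which act on the plant are not driven by it.

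Write $x_o=(q,p)$, with $N$ variables in each part, so that $\Theta_o=J\otimes I_N$. Choose $F\in\rbb^{N\times N}$, $V\in\rbb^{N\times d}$ and $H_q\in\rbb^{m\times N}$ with $H_qV=W$. Define
\begin{gather*}
\Lambda=V\Theta V^\top,\\
Z=g^2V\Theta A^\top V^\top+\tfrac{g^2}2(F\Lambda-\Lambda F^\top).
\end{gather*}
Here $\Lambda$ is skew-symmetric and $\Theta A^\top$ is symmetric, so $Z$ is symmetric. We use (\ref{design}) with
\begin{equation}\label{paired}
R_o=\frac12\begin{bmatrix}0&F^\top\\F&Z\end{bmatrix},\ \ 
X=\begin{bmatrix}V\\0\end{bmatrix},\ \ H=[\,H_q\ \ 0\,].
\end{equation}
Equations (\ref{coupled}) become
\begin{align*}
\dot\xi&=A\xi+g\Theta(VA-FV)^\top p,\\
\dot q&=Fq+Zp+g(VA-FV)\xi,\\
\dot p&=-F^\top p.
\end{align*}
Introduce the variables
\[
\tilde\xi=\xi-g\Theta V^\top p,\qquad \tilde q=q-gV\xi+\tfrac{g^2}2\Lambda p.
\]
Using $\Theta A^\top=-A\Theta$ and the definition of $Z$, we find
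\begin{align*}
\dot{\tilde\xi}&=A\xi+g\Theta A^\top V^\top p=A\tilde\xi,\\
\dot{\tilde q}&=F(q-gV\xi)\\
&\quad+\bigl(Z-g^2V\Theta A^\top V^\top+\tfrac{g^2}2\Lambda F^\top\bigr)p=F\tilde q.
\end{align*}
Also, $z_o=W\tilde\xi+g^{-1}H_q\tilde q+\frac g2H_q\Lambda p$. Put
\[
M_1(t)=Ve^{-At}\Theta C^\top,\qquad M_2(t)=e^{-Ft}V\Theta C^\top.
\]
Since $M_1(t)^\top=-Ce^{At}\Theta V^\top$, we obtain the exact formulas
\begin{align}
z_p(t)-z_f(t)&=g\bigl(M_1(t)-M_2(t)\bigr)^\top p(0),\label{distA}\\
\hat z(t)-z_f(t)&=gM_1(t)^\top p(0)\nonumber\\
&\quad+g^{-1}H_q\phi(F)e^{Ft}\tilde q(0)\nonumber\\
&\quad+\tfrac g2H_q\Lambda\phi(-F^\top)e^{-F^\top t}p(0).\label{errA}
\end{align}

We make two choices of the parameters. The first has few modes:
\begin{equation}\label{small}
\begin{gathered}
N=2\lceil m/2\rceil,\quad F=\Omega_T\diag(J,\ldots,J),\\
H_q=[\,I_m\ \ 0\,],\quad V=H_q^\top W.
\end{gathered}
\end{equation}
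Here $-F^\top=F$ and $\phi(F)=0$, while $\|M_1\|$ and $\|M_2\|$ are at most $\kappa_T$. Hence $\gamma=1/g$, $\eta\le g\kappa_T$ and $\delta\le2g\kappa_T$.

The second choice removes the factor two. For an integer $r\ge1$, let
\[
f(t)=\sum_{j=1}^rw_j\cos jt,\qquad w_j=\frac2r\Bigl(1-\frac j{r+1}\Bigr).
\]
The weights sum to one, and $1+rf$ is the Fej\'er kernel, which is nonnegative. Thus
\begin{equation}\label{fejer}
0\le1-f(t)\le1+1/r.
\end{equation}
Let $D=\diag(J,2J,\ldots,rJ)$, and let $u\in\rbb^{2r}$ be the unit vector whose $j$th block is $(\sqrt{w_j},0)$. Then $u^\top e^{Dt}u=f(t)$. For $\Omega>\|S\|$ and $\nu>0$, take $N=2rd$ and define
\begin{gather*}
F_0=\Omega D\otimes I_d+I_{2r}\otimes S,\qquad V_0=u\otimes I_d,\\
H_0=u^\top\otimes W,\qquad P=(H_0^\top H_0+\nu^2I)^{1/2},\\
F=PF_0P^{-1},\qquad V=PV_0,\qquad H_q=H_0P^{-1}.
\end{gather*}
Then $H_qV=W$. For every vector $y$,
\[
\|H_0y\|\le\|Py\|\le\|H_0y\|+\nu\|y\|.
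\]
The first inequality gives $\|H_q\|\le1$, and so $\gamma\le1/g$. The matrix $F_0$ is skew-symmetric, $V_0$ is an isometry, and
\[
H_0e^{-F_0t}V_0=f(\Omega t)We^{-St}.
\]
The second inequality, Lemma~\ref{Lplant} and (\ref{fejer}) therefore give
\begin{align*}
\|M_1(t)\|&\le\kappa_T+\nu\|\Theta C^\top\|,\\
\|M_1(t)-M_2(t)\|&\le(1+1/r)\kappa_T+2\nu\|\Theta C^\top\|.
\end{align*}
Given $\kappa'>\kappa$, choose $T$ and $\nu$ small and $r$ large, so that both right hand sides are less than $\kappa'$.

It remains to control the last two terms in (\ref{errA}). The eigenvalues of $F_0$ are imaginary and have modulus at least $\Omega-\|S\|$. Hence
\[
\|\phi(F_0)e^{F_0t}\|\le\frac2{T(\Omega-\|S\|)}.
\]
We have $F=PF_0P^{-1}$ and $-F^\top=P^{-1}F_0P$, and none of $P$, $H_q$, $\Lambda$, $\tilde q(0)$ depends on $\Omega$. For fixed $g$, both terms therefore tend to zero uniformly in $t$ as $\Omega\to\infty$. The two choices yield the following lemma.

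\begin{lemma}\label{Lpaired}
Let $\kappa<\infty$ and $g>0$. For every admissible $T$, there is an observer with $2\lceil m/2\rceil$ modes and $\eta,\delta\le2g\kappa_T$. For every $\kappa'>\kappa$, there is an observer with $\gamma\le1/g$ and $\eta,\delta\le g\kappa'$.
\end{lemma}

\medskip\noindent{\bf A Positive Definite Observer Hamiltonian}

The matrix $R_o$ in (\ref{paired}) is indefinite. We now assume that $K$ has zero mean and construct an observer with $R_o>0$. It has two groups of modes. The first group carries the estimate, and the second cancels the change in the plant dynamics caused by the first.

Write $x_o=(q_1,p_1,q_2,p_2)$, with parts of sizes $m,m,d,d$, so that $\Theta_o=\diag(J\otimes I_m,J\otimes I_d)$. Fix $b>\|W\|^2$ and $\theta,\rho>0$. Put $M=-\frac b2S^+$, which is skew-symmetric. The design has parameters $(\hat W,\Omega)$ close to the \emph{nominal value} $(W,\Omega_T)$. Define $R_o=\diag(R_1,R_2)>0$ by the quadratic form
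\begin{align*}
2x_o^\top R_ox_o={}&\rho^2q_1^\top q_1+\Omega^2\rho^{-2}p_1^\top p_1\\
&+q_2^\top(bI-\hat W^\top\hat W)q_2\\
&+\theta(p_2-Mq_2)^\top(p_2-Mq_2),
\end{align*}
and define $X$ by $X\xi=(\hat W\xi,\,0,\,\rho\xi,\,\rho M\xi)$. The coupling is given by (\ref{design}), and $H$ is chosen below. The first group of modes has frequency $\Omega$.

By construction, $2X^\top R_oX=\rho^2bI$ and $X^\top\Theta_oX=2\rho^2M$. Since $A_o^\top\Theta_o=2R_o$,
\begin{align*}
BX&=\Theta(A^\top X^\top\Theta_oX-2X^\top R_oX)\\
&=\rho^2\Theta(2A^\top M-bI).
\end{align*}
The transpose of this matrix is $\rho^2b(I-S^+A)\Theta$, which vanishes by Lemma~\ref{Lplant}. Thus $BX=0$. With $e=x_o-gX\xi$, equations (\ref{coupled}) become
\begin{equation}\label{triang}
\dot\xi=A\xi+gBe,\quad \dot e=A_ee,\quad A_e=A_o-g^2XB.
\end{equation}

Let $\Theta_e=\Theta_o+g^2X\Theta X^\top$. This matrix is invertible for small $g$, and we put $Y=-g\Theta X^\top\Theta_e^{-1}$. At all times,
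\[
[e,e^\top]=2i\Theta_e,\qquad[\xi,e^\top]=2iY\Theta_e.
\]
Differentiating these relations with (\ref{triang}) gives
\begin{equation}\label{ident}
A_e\Theta_e+\Theta_eA_e^\top=0,\qquad AY+gB=YA_e.
\end{equation}
By the first identity, $R_e=\frac12\Theta_e^{-1}A_e$ is symmetric and satisfies $A_e^\top R_e+R_eA_e=0$. Moreover, $R_e=R_o+O(g^2)$ is positive definite for small $g$. Hence $e^{A_et}$ is bounded, uniformly in $t$, in small $g$, and in parameters near the nominal value. By the second identity, $\tilde\xi=\xi-Ye$ satisfies $\dot{\tilde\xi}=A\tilde\xi$.

We have $x_o=gX\tilde\xi+(I+gXY)e$. For any $H$ with $HX=W$, it follows that
\begin{align}
z_p(t)-z_f(t)&=C(Ye^{A_et}-e^{At}Y)e(0),\label{distB}\\
\hat z(t)-z_f(t)&=-Ce^{At}Ye(0)\nonumber\\
&\quad+g^{-1}H(I+gXY)\phi(A_e)e(t).\label{errB}
\end{align}
Here $\|e(0)\|\to1$ as $g\to0$. Also $e^{At}Y=O(g)$ uniformly in $t$, because $e^{At}\Theta$ is bounded.

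Take the nominal parameters and $H=H_1:=[\,I_m\ \ 0\ \ 0\ \ 0\,]$. Then $H_1\phi(A_o)=0$. Since $gXY$ and $A_e-A_o$ are $O(g^2)$, we get $H_1(I+gXY)\phi(A_e)=O(g^2)$. Substitution into (\ref{distB}) and (\ref{errB}) gives the following.

\begin{lemma}\label{Lpos}
Let $\kappa<\infty$ and let $K$ have zero mean. For every admissible $T$, there are observers with $m+d$ modes and $R_o>0$ such that $\eta,\delta=O(g)$ as $g\to0$.
\end{lemma}

For $m=1$, we now tune this observer to obtain the optimal constant. In the uncoupled observer, the second group obeys
\[
\theta^{-1}\ddot q_2+2M\dot q_2+(bI-\hat W^\top\hat W)q_2=0,
\]
with $p_2=Mq_2+\theta^{-1}\dot q_2$. At the nominal parameters, it has the eigenvalue $i\Omega_T$ only if
\[
\det(-\theta^{-1}\Omega_T^2I+2i\Omega_TM+bI-W^\top W)=0.
\]
The left hand side is a nonzero polynomial in $\theta^{-1}$. We fix $\theta$, independently of $\rho$, so that it does not vanish. Then $\pm i\Omega_T$ are simple eigenvalues of the nominal $A_o$.

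For $(\hat W,\Omega,g)$ near $(W,\Omega_T,0)$, they continue to simple eigenvalues $\pm i\Omega_e$ of $A_e$. These remain imaginary because $R_e>0$. Both $\Omega_e$ and the real spectral projection $\Pi$ of the pair depend smoothly on the parameters. Choose
\[
H=H_1\Pi(I+gXY)^{-1}.
\]
At $g=0$, we have $\Pi=\diag(I_2,0)$, $H=H_1$ and $(HX,\Omega_e)=(\hat W,\Omega)$. By the implicit function theorem, for each small $g$ we can select $(\hat W,\Omega)$, converging to the nominal value as $g\to0$, such that
\[
HX=W,\qquad\Omega_e=\Omega_T.
\]
Then $\Pi\phi(A_e)=0$, so the last term in (\ref{errB}) vanishes. Also, $g\gamma\to1$.

Two terms remain to be estimated. Below, $c_1$ and $c_2$ are constants independent of $\rho$. At the nominal parameters, the first entry of the row $Ce^{At}\Theta X^\top$ has modulus at most $\kappa_T$, the second is zero, and the others are $O(\rho)$ uniformly in $t$. Since $\Theta_e^{-1}$ tends to an orthogonal matrix,
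\begin{equation}\label{est1}
\limsup_{g\to0}\,g^{-1}\sup_t\|Ce^{At}Y\|\le\kappa_T+c_1\rho.
\end{equation}
For the other term, let $\rho^2\le\Omega_T$, let $R_2$ have its nominal value, and put
\[
P_e=R_e\Bigl(\frac{2\rho^2}{\Omega_T^2}\Pi+\frac1{\|R_2\|}(I-\Pi)\Bigr).
\]
The projection $\Pi$ is a real polynomial in $A_e^2$. Hence $P_e$ is symmetric and $A_e^\top P_e+P_eA_e=0$. As $g\to0$,
\begin{align*}
P_e&\to\diag\bigl(\rho^4/\Omega_T^2,\ 1,\ R_2/\|R_2\|\bigr),\\
g^{-1}CY&\to C\Theta X^\top\Theta_o=[\,0\ \ \ C\Theta W^\top\ \ \ \rho v\,],
\end{align*}
where neither $R_2$ nor the row vector $v$ depends on $\rho$. The limit of $P_e$ is positive definite and has norm one. For small $g$, the matrix $P_e^{1/2}e^{A_et}P_e^{-1/2}$ is orthogonal, and so $\|CYe^{A_et}\|\le\|CYP_e^{-1/2}\|\,\|P_e^{1/2}\|$. Therefore
\begin{equation}\label{est2}
\limsup_{g\to0}\,g^{-1}\sup_t\|CYe^{A_et}\|\le|C\Theta W^\top|+c_2\rho.
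\end{equation}
As $T\to0$, we have $\kappa_T\to\kappa$ and $C\Theta W^\top\to C\Theta C^\top=0$. We choose first $T$ and then $\rho$ small, and insert (\ref{est1}) and (\ref{est2}) into (\ref{distB}) and (\ref{errB}). This proves our last lemma.

\begin{lemma}\label{Lsharp}
Let $m=1$ and $\kappa<\kappa'<\infty$. For all sufficiently small $g>0$, there is an observer with $R_o>0$ and $\eta,\delta\le g\kappa'$. These observers satisfy $g\gamma\to1$ as $g\to0$.
\end{lemma}

We can now state the main result.

\begin{theorem}\label{T1}
Consider any closed linear quantum plant with $n$ variables and an output matrix $C_p$ of full row rank $m\ge1$. Let $\kappa$ be given by (\ref{kappa}), and let $T_0>0$.

(a) Observers with $T\le T_0$ and arbitrarily small error $\eta$ exist if and only if $\kappa<\infty$. In that case, for every admissible $T$ and every $\epsilon>0$, an observer with $2\lceil m/2\rceil$ modes achieves $\eta\le\epsilon$ and $\delta\le\epsilon$.

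(b) If $\kappa<\infty$, then for every $\epsilon>0$,
\[
\frac\kappa\epsilon-\|C_p\|\le\Gamma(\epsilon)\le\frac\kappa\epsilon.
\]

(c) Suppose that $\kappa<\infty$ and that $K$ has zero mean, the latter being automatic if $m=1$ or $R_p$ is nonsingular. Then for every admissible $T$ and every $\epsilon>0$, an observer with $R_o>0$ and at most $m+n$ modes achieves $\eta\le\epsilon$ and $\delta\le\epsilon$. If $m=1$, then also
\[
\lim_{\epsilon\to0}\epsilon\,\Gamma_+(\epsilon)=\kappa.
\]

(d) An observer with $\eta=0$ exists if and only if $\kappa=0$. In that case, for every admissible $T$, an observer with $R_o>0$ and $\lceil m/2\rceil$ modes achieves $\eta=\delta=0$. No observer with fewer modes has $\eta=0$.
\end{theorem}

\noindent\emph{Proof.}
Part (a) follows from Lemma~\ref{Lfloor} and the first statement of Lemma~\ref{Lpaired}. The lower bound in (b) follows from (\ref{trade}). For the upper bound, take $g=\epsilon/\kappa'$ in the second statement of Lemma~\ref{Lpaired} and let $\kappa'$ decrease to $\kappa$.

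The first statement in (c) follows from Lemma~\ref{Lpos}, since $d\le n$. For the second, Lemma~\ref{Lsharp} with $g=\epsilon/\kappa'$ gives $\limsup_{\epsilon\to0}\epsilon\Gamma_+(\epsilon)\le\kappa'$ for every $\kappa'>\kappa$. The matching lower bound follows from $\Gamma_+\ge\Gamma$ and (b). Part (d) follows from Lemmas~\ref{Lgain} and~\ref{Lexact}. \hfill$\blacksquare$

\smallskip
The theorem allows noncommuting variables to be tracked together. This is consistent with the uncertainty principle. As in \cite{P17}, the estimate $\hat z(t)$ is an operator on the joint system, and no measurement is made. Its components need not commute, and we do not claim that they can be read out simultaneously.

\section{Illustrative Examples}

In the first two examples, $T=0.1$, so that $\Omega_T=20\pi$ and
\[
\phi(J)^{-1}=\sigma e^{TJ/2},\qquad \sigma=\frac{T/2}{\sin(T/2)}\approx1.0004.
\]

\emph{A commuting output.} The example in \cite{P17} has $A_p=J\otimes I_2$ and $C_p=[\,1\ 0\ 0\ 0\,]$, and thus $\kappa=0$. Let $L$ select the first and third plant variables, so that $A=J$ and $C=[\,1\ 0\,]$. With $g=1$ and $X=\sigma e^{TJ/2}$, the observer of Lemma~\ref{Lexact} is
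\[
R_o=10\pi I,\quad R_c=\frac{1-20\pi}2L^\top X^\top,\quad C_o=[\,1\ 0\,].
\]
It has one mode and $\|R_c\|\approx31$, and it gives $\hat z(t)=z_p(t)=z_f(t)$ for all $t\ge0.1$. For the same $T$, the error of the observer in \cite{P17} tends to $|\phi(i)-1|\approx0.05$ as its coupling tends to infinity.

\emph{Both quadratures of an oscillator.} Let $R_p=\frac12I_2$ and $C_p=L=I_2$. Then $K(t)=e^{Jt}J$ and $\kappa=1$. The choice (\ref{small}) gives a two mode observer with
\[
F=20\pi J,\quad V=\sigma e^{TJ/2},\quad Z=g^2\sigma^2(1-20\pi)I.
\]
Formulas (\ref{distA}) and (\ref{errA}) give $\eta=g\sigma$ and $\delta=2g\sigma$, with $\gamma=1/g$. Theorem~\ref{T1} shows that $1/\epsilon-1\le\Gamma(\epsilon)\le1/\epsilon$, and that zero error is impossible.

\emph{A free particle.} Let $R_p=\diag(0,\frac12)$ and $C_p=[\,1\ 0\,]$. Then $K(t)=-t$, $U=[\,0\ 1\,]$ and $K_1(t)=1$. By Lemma~\ref{Lfloor}, every observer has $\eta\ge1$, whatever its order, gain and averaging time.

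\emph{The role of the hypotheses.} The bound on $T$ in part (a) cannot be omitted. For $A_p=\diag(1,-1)$ and $C_p=[\,1\ 1\,]$, we have $K(t)=2\sinh t$. The first plant variable alone can be tracked exactly by Lemma~\ref{Lexact}. Using its estimate for $z_f$ gives $\eta=e^{-T}$, which is small for large $T$.

The zero mean condition in part (c) cannot be omitted either. Let $R_p=0$ and $C_p=I_2$, so that $K(t)=J$, and suppose that $R_o>0$. If $R_c^\top y=0$ for a unit vector $y$, then $E(t)$ maps $(y,0)$ to $-y$. Otherwise $R_cR_o^{-1}R_c^\top>0$, so that $A_a$ is nonsingular and the constant term of $E$ is $-[\,I\ \ 0\,]$. If $\eta<\infty$, this term is the long term mean of $E$ by (F1). In either case $\eta\ge1$, although indefinite observers achieve arbitrarily small error.

\section{Conclusions}

For closed linear plants and directly coupled linear observers, the two-time commutator of the output decides the moving average tracking problem. Exact tracking is possible precisely when the commutator vanishes. Arbitrarily accurate tracking with a bounded averaging time is possible precisely when it is bounded, and its supremum then fixes the output gain required for a given error and disturbance. The constructions assume an exact plant model and no losses. For vector outputs, we have not determined the optimal gain under the constraint $R_o>0$, nor which outputs whose commutator has nonzero mean can be tracked under that constraint.

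\begin{thebibliography}{99}

\bibitem{JNP} M.~R. James, H.~I. Nurdin, and I.~R. Petersen, ``$H^\infty$ control of linear quantum stochastic systems,'' \emph{IEEE Trans. Automatic Control}, vol.~53, pp.~1787--1803, 2008.

\bibitem{MJ} Z.~Miao and M.~R. James, ``Quantum observer for linear quantum stochastic systems,'' in \emph{Proc. 51st IEEE Conference on Decision and Control}, 2012.

\bibitem{VP13} I.~G. Vladimirov and I.~R. Petersen, ``Coherent quantum filtering for physically realizable linear quantum plants,'' in \emph{Proc. European Control Conference}, 2013, arXiv:1301.3154.

\bibitem{P14} I.~R. Petersen, ``A direct coupling coherent quantum observer,'' in \emph{Proc. IEEE Multi-conference on Systems and Control}, 2014, arXiv:1408.0399.

\bibitem{PH} I.~R. Petersen and E.~H. Huntington, ``A reduced order direct coupling coherent quantum observer for a complex quantum plant,'' arXiv:1603.04949, 2016.

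\bibitem{VP18} I.~G. Vladimirov and I.~R. Petersen, ``Direct coupling coherent quantum observers with discounted mean square performance criteria and penalized back-action,'' arXiv:1809.00389, 2018.

\bibitem{P17} I.~R. Petersen, ``A direct coupling coherent quantum observer for an oscillatory quantum plant,'' in \emph{Proc. IEEE Conference on Control Technology and Applications}, 2017, pp.~928--932, arXiv:1706.06248.

\bibitem{CTDSZ} C.~M. Caves, K.~S. Thorne, R.~W.~P. Drever, V.~D. Sandberg, and M.~Zimmermann, ``On the measurement of a weak classical force coupled to a quantum-mechanical oscillator. I. Issues of principle,'' \emph{Rev. Mod. Phys.}, vol.~52, pp.~341--392, 1980.

\bibitem{TC} M.~Tsang and C.~M. Caves, ``Evading quantum mechanics,'' arXiv:1203.2317, 2012.

\bibitem{DLZ} Z.~Dong, W.~Liang, and G.~Zhang, ``Back-action-evading measurements and quantum non-demolition variables via linear systems engineering,'' arXiv:2603.11507, 2026.

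\bibitem{Lue} D.~G. Luenberger, ``Observing the state of a linear system,'' \emph{IEEE Trans. Military Electronics}, vol.~8, pp.~74--80, 1964.

\bibitem{MT} A.~Medvedev and H.~Toivonen, ``Continuous-time deadbeat observation problem with application to predictive control of systems with delay,'' \emph{Kybernetika}, vol.~30, pp.~669--688, 1994.

\bibitem{EK} R.~Engel and G.~Kreisselmeier, ``A continuous-time observer which converges in finite time,'' \emph{IEEE Trans. Automatic Control}, vol.~47, pp.~1202--1204, 2002.

\bibitem{Clerk} A.~A. Clerk, M.~H. Devoret, S.~M. Girvin, F.~Marquardt, and R.~J. Schoelkopf, ``Introduction to quantum noise, measurement, and amplification,'' \emph{Rev. Mod. Phys.}, vol.~82, pp.~1155--1208, 2010, arXiv:0810.4729.

\end{thebibliography}

\end{document}
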